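\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{parskip}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\St}{\mathcal{S}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\risk}{\mathcal{R}}
\newcommand{\ind}[1]{\mathbf{1}_{#1}}
\newcommand{\Hb}{\overline{H}}

\newtheorem{teo}{Theorem}[section]
\newtheorem{cor}[teo]{Corollary}
\newtheorem{lem}[teo]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[teo]{Example}
\newtheorem{remarks}[teo]{Remarks}

\title{Closed-form optimal stopping with positive jumps\\
and quickest detection of monotone changes\\ in L\'evy processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider Shiryaev's disorder problem, with exponential prior and linear cost of delay, for a
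L\'evy process in $\R^d$ whose laws before and after the change are locally equivalent.
We find the optimal threshold, as the only root of an explicit equation, whenever one of the two
L\'evy measures dominates the other. A Gaussian component and jumps of infinite variation are allowed.
When the L\'evy measure increases, the posterior odds can jump over the threshold. We treat this
case through a general result on linear stochastic equations with positive jumps, in which the
multiplicative noise can decrease and the additive noise has a logarithmic moment: below the starting
point, the Green kernel is proportional to a fractional integral of the law of one perpetuity.
As further applications we obtain explicit threshold equations for L\'evy-driven Ornstein-Uhlenbeck
processes with positive jumps and for the integral option on a stock with negative jumps.
\end{abstract}

\section{Introduction}

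In an optimal stopping problem one watches a Markov process $X$ and has to decide when to stop it,
with no knowledge of its future. Given a discount $\alpha>0$, the problem is posed either with a
final reward $g$ or with a running cost $f$:
\begin{align}
V(x)&=\sup_\tau \E_x\, e^{-\alpha\tau}g(X_\tau),\label{eq:reward}\\
u(x)&=\inf_\tau \E_x\int_0^\tau e^{-\alpha t}f(X_t)\,dt.\label{eq:cost}
\end{align}
On the real line the best rule is often the first passage above a threshold $x^*$, and to solve the
problem is then to compute this number from the data. General references are \cite{Sh78} and \cite{PS06}.

One of the founding problems of the subject is the disorder, or quickest detection, problem.
The law of an observed process changes at an unobserved exponential time, and an alarm has to be raised
soon after the change but seldom before it. This is a problem of the form \eqref{eq:cost}, where $X$ is
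the posterior odds of the change. For the drift of a Brownian motion it was solved by \cite{Sh63}.

With jumps, explicit solutions have been found one model at a time. The Poisson process was treated
for some parameter values by \cite{GR} and \cite{Davis}, and for all of them by \cite{PS02}, through a
differential-difference equation. \cite{Ga05} solved a family of compound Poisson models with exponential
jumps. \cite{KPP} combine a Brownian motion with exponential jumps and locate the threshold numerically,
and \cite{Buo} considers pure jump processes with completely monotone L\'evy densities.
For general compound Poisson processes, possibly observed together with Brownian motions,
\cite{DS} and \cite{DPS} proved that a threshold rule is optimal and obtained the threshold by successive
approximations. To our knowledge, no formula for it was available even for one Brownian motion observed
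together with one Poisson process.

The obstacle is that $X$ has jumps but is not a L\'evy process. The solutions based on the Wiener-Hopf
factors or the scale functions of a L\'evy process, such as those of \cite{Mo02} and \cite{EK}, do not apply.
For general Markov processes there are the representation methods of \cite{Sal}, \cite{MS} and \cite{CST},
and scale functions defined through excursion measures \citep{NY}, but they involve quantities that remain
to be computed. The closest work to ours is that of \cite{CM}, who ask for explicit solutions beyond the L\'evy
case. For a process without negative jumps they give an equation for the threshold, equivalent to
\begin{equation}\label{eq:CM}
\int_{(-\infty,x^*)}f(y)\,G_\alpha(x^*,dy)=0,
\end{equation}
where $G_\alpha$ is the Green kernel, together with a majorization condition to be checked afterwards.
They carry out both tasks numerically for an Ornstein-Uhlenbeck process with exponential jumps.

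In this paper we compute the kernel in \eqref{eq:CM}, up to a factor that cancels, for solutions of
\begin{equation}\label{eq:sde}
dX_t=X_{t-}\,dU_t+dL_t
\end{equation}
with positive jumps, where $(U,L)$ is a L\'evy process satisfying (A1)--(A3) below.
For the cost $f(y)=y-k$, equation \eqref{eq:CM} becomes
\begin{equation}\label{eq:intro}
x-\frac{\E_\Q(x-I)_+^{\rho+1}}{(\rho+1)\,\E_\Q(x-I)_+^{\rho}}=k .
\end{equation}
Here $\rho$ is the root of a Cram\'er equation, $\Q$ is the corresponding exponential change of measure,
$I$ has the stationary law of $X$ under $\Q$, and $k$ is assumed to exceed the left end of the support of $I$.

Our main application is the disorder problem for L\'evy processes with locally equivalent laws and a
\emph{monotone} change, meaning that the L\'evy measures before and after the change are ordered.
This is the situation when an independent L\'evy signal is added to the observed noise, or removed from it.
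If the L\'evy measure increases, the threshold is either the myopic one or the root of \eqref{eq:intro},
and the Mellin transform of $I$ is an explicit infinite product. We also find, for a prior without an atom at zero
and thresholds above an explicit level, the exact false alarm probability and mean delay, overshoot included.
If the L\'evy measure decreases there is no overshoot, and a second formula applies.
Changes that are not monotone are not treated.

The proof of \eqref{eq:intro} has three steps. The first is to check that the measure $m$ with distribution function
$\E_\Q(y-I)_+^\rho$ satisfies $mP_t=e^{\alpha t}m$, where $P_t$ is the semigroup of $X$.
The second starts from the observation of \citet[Lemma 3.1]{CM} that, without negative jumps, the measures
$G_\alpha(x,\cdot)$ are proportional to each other below their starting points. We show that they are
proportional to $m$ there, and dominated by the same multiple of $m$ elsewhere.
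The third step uses this domination to dispense with the majorization condition when $f$ changes sign once.

Several ingredients are borrowed. Exponential tilting at a Cram\'er root is classical for perpetuities
\citep{Goldie}. Fractional integrals of a self-decomposable law appear in the exit problems that \cite{LP} solve
for the Ornstein-Uhlenbeck risk model. The Mellin transforms of exponential functionals come from \cite{BY} and
\cite{PaSa}.

Section \ref{sec:main} contains the setting and the statements, Section \ref{sec:proofs} the proofs, and
Section \ref{sec:appl} the examples.

\section{Preliminaries and main results}\label{sec:main}

Let $(U,L)$ be a two-dimensional L\'evy process with respect to a right-continuous filtration $\{\F_t\}$.
Stopping times refer to this filtration and may be infinite, in which case the final reward is zero.
We consider \eqref{eq:sde} on a state space $\St$, under the following assumption.
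\begin{itemize}
\item[(A1)] Either $\St=\R$, $U$ is continuous and $\Delta L\ge0$; or $\St=[0,\infty)$, $\Delta U\geq 0$ and
$L$ is non-decreasing.
\end{itemize}
The solution $X$ is a c\`adl\`ag strong Markov process on $\St$ without negative jumps. The stochastic
exponential of $U$ is $e^{\xi}$, where $\xi$ is a L\'evy process without negative jumps, and the solution
started at $x$ is
\[
X^x_t=e^{\xi_t}x+X^0_t .
\]
We also assume:
\begin{itemize}
\item[(A2)] $\xi$ is not a non-decreasing process.
\item[(A3)] $\E\log(1+|L_1|)<\infty$.
\end{itemize}

The Green kernel and the resolvent are
\[
G_\alpha(x,B)=\int_0^\infty e^{-\alpha t}\P_x(X_t\in B)\,dt,\qquad R_\alpha h(x)=\int h(y)\,G_\alpha(x,dy).
\]
If $R_\alpha|h|$ is finite, Dynkin's formula holds for every stopping time $\tau$:
\begin{equation}\label{eq:dynkin}
R_\alpha h(x)=\E_x\int_0^\tau e^{-\alpha t}h(X_t)\,dt+\E_x\,e^{-\alpha\tau}R_\alpha h(X_\tau).
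\end{equation}
We write $\tau_A=\inf\{t\ge0\colon X_t\ge A\}$.

By (A2), the convex function $z\mapsto\log\E e^{-z\xi_1}$, finite on $[0,\infty)$, tends to infinity.
Hence there is a unique $\rho>0$ with
\[
\E\,e^{-\rho\xi_t}=e^{\alpha t}.
\]
Let $\Q$ be the law on path space with density $e^{-\rho\xi_t-\alpha t}$ up to each time $t$.
Under $\Q$ the pair $(U,L)$ is a L\'evy process with a smaller L\'evy measure, so (A1) and (A3) still hold,
and $\xi_1$ has a finite negative mean. Consequently the perpetuity
\[
I=\lim_{t\to\infty}I_t,\qquad I_t=\int_{(0,t]}e^{\xi_{s-}}\,dL_s,
\]
exists $\Q$-almost surely \citep{EM}. Under either measure $(\xi_t,X^0_t)$ has the same law as $(\xi_t,I_t)$,
and the $\Q$-law of $I$ is invariant for $X$ under $\Q$ \citep{BLM}.

Let $\ell\in[-\infty,\infty)$ be the essential infimum of $I$. For $s>-1$ put
\[
H_s(y)=\E_\Q(y-I)_+^s,\qquad \Hb_s(y)=\E_\Q(I-y)_+^s,
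\]
where $t_+^s=0$ for $t\le0$, and define
\[
m(dy)=\rho H_{\rho-1}(y)\,dy,\qquad\text{so that}\qquad m\big((-\infty,y)\big)=H_\rho(y).
\]
This measure is carried by $(\ell,\infty)$, charges each of its subintervals, and has infinite total mass.

When $L_t=\lambda t$, the law of $I$ is given by the following result of \cite{BY} for integer $z$ and of
\cite{PaSa} in general. Let $\eta$ be a L\'evy process without positive jumps, with
$\log\E e^{z\eta_1}=z\kappa(z)$ and $\kappa(0)=\E\eta_1>0$. Then, for $\operatorname{Re}z>0$,
\begin{equation}\label{eq:mellin}
\begin{gathered}
\E\Big(\lambda\int_0^\infty e^{-\eta_t}dt\Big)^{-z}=\kappa(0)\,\lambda^{-z}\,\Gamma_\kappa(z),\\
\Gamma_\kappa(z)=\lim_{n\to\infty}\frac{\kappa(n)^z}{\kappa(z)}\prod_{j=1}^n\frac{\kappa(j)}{\kappa(j+z)} .
\end{gathered}
\end{equation}
The ratio of the moments of orders $-n-1$ and $-n$ is $\kappa(n)/\lambda$. Therefore the essential infimum
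of this random variable is $\lambda/\kappa(\infty)$, and the variable is constant only if $\eta$ is deterministic.

We now describe the disorder problem. Let $\P^0\neq\P^1$ be the laws of two L\'evy processes in $\R^d$, with
triplets $(b_0,\Sigma,\nu_0)$ and $(b_1,\Sigma,\nu_1)$, equivalent on every finite time interval.
By \citet[Theorems 33.1 and 33.2]{Sato}, this means that $\nu_1=q\,\nu_0$ with $q>0$ and
$\int(\sqrt q-1)^2d\nu_0<\infty$, and that
$b_1-b_0-\int_{|y|\le1}y\,(\nu_1-\nu_0)(dy)=\Sigma\zeta$ for some $\zeta\in\R^d$.
The logarithm of the likelihood ratio $Z_t$ of $\P^1$ with respect to $\P^0$ is then a L\'evy process, which
jumps by $\log q(y)$ when the observed process jumps by $y$. With $r^2=\zeta\cdot\Sigma\zeta$,
\begin{equation}\label{eq:psi}
\psi(s):=\log\E^0Z_1^s=\frac{r^2}{2}s(s-1)+\int\big(q^s-1-s(q-1)\big)\,d\nu_0 .
\end{equation}
This is finite for all $s\le1$ if $q\ge1$, and for all $s\ge0$ if $q\le1$.

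The change time $\theta$ equals $0$ with probability $p\in[0,1)$, and is otherwise exponential with rate
$\lambda>0$. Given $\theta$, the observed process has independent increments, governed by $\P^0$ before
$\theta$ and by $\P^1$ after it. For $c>0$ one looks for
\begin{equation}\label{eq:risk}
\risk(p)=\inf_\tau\big\{\P(\tau<\theta)+c\,\E(\tau-\theta)^+\big\},
\end{equation}
over the stopping times of the observations. The posterior odds are
\begin{equation}\label{eq:odds}
X_t=e^{\xi_t}\Big(x+\lambda\int_0^te^{-\xi_s}ds\Big),\qquad \xi_t=\lambda t+\log Z_t,\qquad x=\frac p{1-p}.
\end{equation}
Given $\theta=s$, the observations up to time $t$ have density $Z_t/Z_{s\wedge t}$ with respect to $\P^0$.
Integrating in $s$, and using $(\tau-\theta)^+=\int\ind{\{\theta\le t<\tau\}}dt$, one gets the standard identities
\begin{equation}\label{eq:reduction}
\begin{aligned}
\P(\tau<\theta)&=(1-p)\Big(1-\lambda\,\E^0\int_0^\tau e^{-\lambda t}dt\Big),\\
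\E(\tau-\theta)^+&=(1-p)\,\E^0\int_0^\tau e^{-\lambda t}X_t\,dt .
\end{aligned}
\end{equation}
Thus $\risk(p)=(1-p)(1+c\,u(x))$, where $u$ is the value of \eqref{eq:cost} under $\P^0$ with
\[
\alpha=\lambda,\qquad f(y)=y-k,\qquad k=\lambda/c .
\]
The process \eqref{eq:odds} solves \eqref{eq:sde} with $L_t=\lambda t$, and (A1) holds exactly when $q\ge1$.

\subsection{Main results}

The first result applies to every process satisfying the three assumptions.

\begin{teo}\label{teo:general}
Assume {\rm(A1)--(A3)}. Then $H_\rho$ is finite, and the following hold.
\begin{itemize}
\item[\rm(i)] For each $x>\ell$ there is $\varphi(x)\in(0,\infty)$ such that
\[
G_\alpha(x,dy)\le\varphi(x)\,m(dy),\qquad\text{with equality on }(-\infty,x).
\]
\item[\rm(ii)] Let $k>\ell$. Let $f$ be a locally bounded Borel function with $R_\alpha f^-<\infty$, such that
$f\le0$ on $(-\infty,k)$ and $f\ge0$ on $[k,\infty)$. If $x^*\ge k$ satisfies
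\begin{equation}\label{eq:root}
\int_{-\infty}^{x^*}f(y)\,H_{\rho-1}(y)\,dy=0,
\end{equation}
then $\tau_{x^*}$ is optimal in \eqref{eq:cost} for every $x\in\St$, and
\begin{equation}\label{eq:value}
u(x)=\int_{(-\infty,x^*)}f(y)\,G_\alpha(x,dy).
\end{equation}
\item[\rm(iii)] If $f(y)=y-k$ in {\rm(ii)}, then such an $x^*$ exists. It is the only solution in $(\ell,\infty)$ of
\begin{equation}\label{eq:threshold}
x-\frac{H_{\rho+1}(x)}{(\rho+1)H_\rho(x)}=k .
\end{equation}
\end{itemize}
\end{teo}

\begin{cor}\label{cor:call}
Assume {\rm(A1)} and {\rm(A2)}, and that $U_1$ and $L_1$ are integrable, with means $a<\alpha$ and $b$.
Let $K\in\R$ be such that $k=(b+\alpha K)/(\alpha-a)$ exceeds $\ell$, and let $x^*$ be the solution of
\eqref{eq:threshold}. Then $\tau_{x^*}$ is optimal in \eqref{eq:reward} for $g(x)=(x-K)^+$, and
\[
V(x)=(\alpha-a)\int_{[x^*,\infty)}(y-k)\,G_\alpha(x,dy).
\]
\end{cor}

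Consider next the disorder problem with $\nu_1\ge\nu_0$. Put
\[
D(z)=\psi(-z)-\lambda(1+z),\qquad
\delta=\lim_{z\to\infty}\frac{D(z)}{z}=
\begin{cases}\int(q-1)\,d\nu_0-\lambda,&r=0,\\ \infty,&r\neq0.\end{cases}
\]
If $\delta>0$, then (A1)--(A3) hold under $\P^0$, and $\rho$ is the positive zero of $D$. In that case the law of $I$ is
given by \eqref{eq:mellin} with
\begin{equation}\label{eq:kappa}
\kappa(z)=\frac{D(\rho+z)}{z},\qquad\text{and}\qquad \ell=\frac\lambda\delta .
\end{equation}
In particular $\ell=0$ when $\log Z$ has infinite variation.

\begin{teo}\label{teo:up}
Consider the disorder problem \eqref{eq:risk} with $\nu_1\ge\nu_0$, and let $k=\lambda/c$.
\begin{itemize}
\item[\rm(i)] The rule $\tau_{x^*}$ is optimal for every $p$, where $x^*=k$ if $\delta\le c$, and $x^*$ is the
only solution of \eqref{eq:threshold} in $(\ell,\infty)$ if $\delta>c$. The latter equation can be written as
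\begin{equation}\label{eq:barnes}
\int_{1-i\infty}^{1+i\infty}\Big(\frac x\lambda\Big)^{z}\,\frac{\Gamma(z)\,\Gamma_\kappa(z)}{\Gamma(z+\rho+2)}
\,\big[(z+\rho)x-(z+\rho+1)k\big]\,dz=0 .
\end{equation}
\item[\rm(ii)] The minimal risk is $\risk(p)=(1-p)(1+c\,u(x))$, with $u$ as in \eqref{eq:value}. If $\delta>0$,
\begin{equation}\label{eq:risk0}
\risk(0)=\frac1{k\,\Hb_\rho(0)}\Big(\int_0^{x^*}\Hb_\rho(y)\,dy-(x^*-k)\,\Hb_\rho(x^*)\Big).
\end{equation}
If $\delta>c$ and $x>\ell$, then $u(x)=-\int_{[x,x^*)}(y-k)\,W_x(dy)$, where $W_x$ is the measure on $[x,\infty)$
determined by
\begin{equation}\label{eq:series}
\int y^{-z}\,W_x(dy)=\sum_{n=0}^\infty\frac{z(z+1)\cdots(z+n-1)}{D(z)D(z+1)\cdots D(z+n)}\,\frac{\lambda^n}{x^{z+n}},
\qquad z>\rho .
\end{equation}
\item[\rm(iii)] Let $\delta>0$, $p=0$ and $A>\ell$, and put $\omega=\Hb_{\rho-1}(A)/H_{\rho-1}(A)$. Then
\begin{align*}
\P(\tau_A<\theta)&=\frac{\Hb_\rho(A)+\omega H_\rho(A)}{\Hb_\rho(0)},\\
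\E(\tau_A-\theta)^+&=\frac{\rho}{\lambda\Hb_\rho(0)}\int_0^Ay\,\big(\Hb_{\rho-1}(y)-\omega H_{\rho-1}(y)\big)\,dy .
\end{align*}
Moreover, $\tau_A$ minimizes $\E(\tau-\theta)^+$ among the stopping times with $\P(\tau<\theta)\le\P(\tau_A<\theta)$.
\end{itemize}
\end{teo}

For $\nu_1\le\nu_0$ we use a perpetuity under the post-change law $\P^1$. Put
\[
J=\lambda\int_0^\infty e^{-\xi_t}dt,\qquad
\mu=\E^1\xi_1=\lambda+\frac{r^2}2+\int(q\log q-q+1)\,d\nu_0 .
\]
The law of $J$ is given by \eqref{eq:mellin} with $\kappa(z)=\lambda+\psi(1+z)/z$.

\begin{teo}\label{teo:down}
Consider the disorder problem \eqref{eq:risk} with $\nu_1\le\nu_0$. The rule $\tau_{x^*}$ is optimal for every $p$,
where $x^*$ is the only positive solution of
\begin{equation}\label{eq:down}
x+\E^1\Big[(1-J)\log\Big(1+\frac xJ\Big)\Big]=\frac\mu c .
\end{equation}
With $v(x)=\mu^{-1}\int_0^x\E^1\log(y+J)\,dy$, the minimal risk for $x=p/(1-p)\le x^*$ is
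\[
\risk(p)=c\,(1-p)\big[(1+x)v'(x^*)-v(x)-v'(0)\big].
\]
In particular $\risk(0)=(c/\mu)\,\E^1\log(1+x^*/J)$.
\end{teo}

\section{Proofs}\label{sec:proofs}

We first deduce the Corollary from Theorem \ref{teo:general}.

\begin{proof}[Proof of Corollary \ref{cor:call}]
We have $\E e^{\xi_t}=e^{at}$. Moreover $\E I_t=b\int_0^te^{as}ds$ and $\sup_{t\le1}\E|I_t|<\infty$.
If $L$ is non-decreasing, this is the compensation formula. If $\St=\R$, then $\xi$ is a possibly degenerate
Brownian motion with drift, and it suffices to split $L$ into its jumps larger than one and a square
integrable remainder.

Cutting $I_t$ into blocks of unit length gives $\E_x|X_t|\le C(1+t)e^{a^+t}$. So $R_\alpha|f|<\infty$ for
$f(y)=(\alpha-a)(y-k)$, and integrating $\E_xX_t$ gives $R_\alpha f(x)=x-K$. By \eqref{eq:dynkin},
\[
\E_x\,e^{-\alpha\tau}(X_\tau-K)=R_\alpha f(x)-\E_x\int_0^\tau e^{-\alpha t}f(X_t)\,dt .
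\]
By Theorem \ref{teo:general} the maximum is attained at $\tau_{x^*}$ and equals $R_\alpha(f\ind{[x^*,\infty)})(x)$.
Taking the positive part of the reward does not change the value, because $\tau$ can be replaced by $\infty$ on
$\{X_\tau<K\}$. Hence $\tau_{x^*}$ remains optimal.
\end{proof}

The proof of Theorem \ref{teo:general} needs three lemmas.

\begin{lem}\label{lem:moments}
Under {\rm(A1)--(A3)}, $\E_\Q(I^-)^\rho<\infty$. If $L_t=\lambda t$, then also $\E_\Q I^\rho<\infty$.
\end{lem}

\begin{proof}
Write $I=\sum_{n\ge0}e^{\xi_n}C_n$, where $C_n=e^{-\xi_n}(I_{n+1}-I_n)$ is independent of $\xi_n$ and distributed
as $I_1$. We have $\E_\Q e^{\rho\xi_n}=e^{-\alpha n}$. By Minkowski's inequality if $\rho\ge1$, and by subadditivity if
$\rho<1$, it is enough to prove both claims for $I_1$.

If $L$ is non-decreasing, $I_1^-=0$. If $\St=\R$, removing the jumps of $L$ larger than one decreases $I_1$, and
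the remaining integral has all moments by the Burkholder-Davis-Gundy inequality. Finally, if $L_t=\lambda t$,
time reversal gives
\[
\E_\Q I_1^\rho=e^{-\alpha}\,\E\Big(\lambda\int_0^1e^{-(\xi_1-\xi_t)}dt\Big)^\rho
\le\lambda^\rho\,\E\sup_{t\le1}e^{-\rho\xi_t}.
\]
This is finite by Doob's inequality, since $\E e^{-2\rho\xi_1}<\infty$.
\end{proof}

\begin{lem}\label{lem:invariant}
Under {\rm(A1)--(A3)}, $\int m(dx)\,\P_x(X_t\in\cdot\,)=e^{\alpha t}m$ for all $t\ge0$.
\end{lem}

\begin{proof}
Let $I'$ be independent of $(U,L)$, with the law that $I$ has under $\Q$. We have $X_t^x<y$ if and only if
$x<e^{-\xi_t}(y-X^0_t)$. Therefore
\begin{align*}
\int m(dx)\,\P_x(X_t<y)&=\E\,H_\rho\big(e^{-\xi_t}(y-X_t^0)\big)
=\E\big[e^{-\rho\xi_t}(y-X^0_t-e^{\xi_t}I')_+^\rho\big]\\
&=e^{\alpha t}\,\E_\Q\big(y-X_t^{I'}\big)_+^\rho=e^{\alpha t}H_\rho(y).
\end{align*}
The last equality is the invariance of the law of $I'$ under $\Q$. By Lemma \ref{lem:moments} these distribution
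functions are finite, so they determine the measures.
\end{proof}

The next lemma does not depend on the form of the equation.

\begin{lem}\label{lem:green}
Let $X$ be a c\`adl\`ag strong Markov process on $\St$ without negative jumps. Let $m$ be a measure, finite on the sets
$(-\infty,y)$, that satisfies the conclusion of Lemma \ref{lem:invariant}. If $B_0=(-\infty,x)$ has $m(B_0)>0$, then
$\varphi(x):=G_\alpha(x,B_0)/m(B_0)$ is positive, and $G_\alpha(x,\cdot)\le\varphi(x)m$, with equality on $B_0$.
\end{lem}

\begin{proof}
Let $0<\varepsilon<\alpha$. The hypothesis gives, for every Borel set $B$,
\begin{equation}\label{eq:abel}
m(B)=\varepsilon\int m(dz)\,G_{\alpha+\varepsilon}(z,B).
\end{equation}
Let $T=\inf\{t\ge0\colon X_t=x\}$. For $z\ge x$, the strong Markov property gives
\[
G_{\alpha+\varepsilon}(z,B)\ge\E_z\big(e^{-(\alpha+\varepsilon)T}\big)\,G_{\alpha+\varepsilon}(x,B).
\]
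Equality holds if $B\subset B_0$, because the process cannot enter $B_0$ before $T$.
The points $z<x$ contribute at most $\varepsilon\,m(B_0)/\alpha$ to \eqref{eq:abel}. With
$n_\varepsilon=\varepsilon\int_{[x,\infty)}m(dz)\,\E_ze^{-(\alpha+\varepsilon)T}$ we obtain
\begin{align*}
m(B)&\ge n_\varepsilon\,G_{\alpha+\varepsilon}(x,B)&&\text{for all }B,\\
m(B)&\le n_\varepsilon\,G_{\alpha+\varepsilon}(x,B)+\varepsilon\,m(B_0)/\alpha&&\text{for }B\subset B_0 .
\end{align*}
Take $B=B_0$. The second inequality shows that $G_{\alpha+\varepsilon}(x,B_0)>0$, and the two together show that
$n_\varepsilon\to1/\varphi(x)$ as $\varepsilon\downarrow0$. Now let $\varepsilon\downarrow0$ in both inequalities, for
general $B$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{teo:general}]
The finiteness of $H_\rho$ and statement (i) follow from the three lemmas.

(ii) Put $h=f\ind{(-\infty,x^*)}$ and $w=R_\alpha h$. Since $h^+$ is bounded, $R_\alpha|h|$ is finite, and $h$ is
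$m$-integrable by (i) applied at $x^*$. We claim that
\begin{equation}\label{eq:sign}
w\le0\ \text{ on }\St,\qquad w=0\ \text{ on }[x^*,\infty).
\end{equation}
If $x\ge x^*$, then (i) and \eqref{eq:root} give $w(x)=\varphi(x)\int h\,dm=0$.
If $k\le x<x^*$, then $h\ge0$ on $[x,\infty)$, so (i) gives $w(x)\le\varphi(x)\int h\,dm=0$.
If $x<k$, apply \eqref{eq:dynkin} with $\tau=\tau_k$: both terms on the right are non-positive.
This proves \eqref{eq:sign}.

As $f\ge h$, every stopping time satisfies
\begin{equation}\label{eq:verify}
\E_x\int_0^\tau e^{-\alpha t}f(X_t)\,dt\ \ge\ w(x)-\E_x\,e^{-\alpha\tau}w(X_\tau)\ \ge\ w(x).
\end{equation}
For $\tau=\tau_{x^*}$ both inequalities are equalities, since $X_t<x^*$ before that time and $X_{\tau_{x^*}}\ge x^*$
when it is finite. Hence $u=w$.

(iii) By Fubini's theorem,
\begin{equation}\label{eq:F}
\int_{-\infty}^x(y-k)\,m(dy)=(x-k)H_\rho(x)-\frac{H_{\rho+1}(x)}{\rho+1}.
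\end{equation}
The left-hand side is finite by (i), and continuous. It is negative on $(\ell,k]$ and increases strictly to infinity on
$[k,\infty)$. So it has exactly one zero in $(\ell,\infty)$, and this zero exceeds $k$.
\end{proof}

For the disorder problem we also need the Green kernel started at zero. It is given by the upper partial moments
of the same perpetuity. Formula \eqref{eq:green0} below is a form of the known factorization of killed exponential
functionals \citep{PaSa}; we include a direct proof.

\begin{lem}\label{lem:zero}
In the setting of Theorem \ref{teo:up}, let $\delta>0$. Then
\begin{equation}\label{eq:green0}
G_\lambda\big(0,(y,\infty)\big)=\frac{\Hb_\rho(y)}{\lambda\Hb_\rho(0)},\qquad y\ge0 .
\end{equation}
Moreover, $H_{\rho-1}$ and $\Hb_{\rho-1}$ are finite and continuous on $(\ell,\infty)$.
\end{lem}

\begin{proof}
Under $\Q$ we have $I-I_t=e^{\xi_t}I^{(t)}$, where $I^{(t)}$ is a copy of $I$ independent of $\F_t$.
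Since $dI_t=\lambda e^{\xi_t}dt$,
\[
(I-y)_+^\rho=\rho\int_0^\infty\ind{\{I_t>y\}}(I-I_t)^{\rho-1}dI_t
=\rho\lambda\int_0^\infty\ind{\{I_t>y\}}\,e^{\rho\xi_t}\big(I^{(t)}\big)^{\rho-1}dt .
\]
Also $\E_\Q\big(e^{\rho\xi_t};I_t>y\big)=e^{-\lambda t}\P^0(X^0_t>y)$. Taking expectations,
\[
\Hb_\rho(y)=\rho\lambda\,\E_\Q\big(I^{\rho-1}\big)\,G_\lambda\big(0,(y,\infty)\big).
\]
The left-hand side is finite by Lemma \ref{lem:moments}. Dividing by the same identity at $y=0$ gives \eqref{eq:green0}.

Under $\Q$ the process $\xi$ drifts to $-\infty$ without negative jumps, so it hits each level $-s<0$ at a finite
time $T$. Then $I=I_T+e^{-s}I'$, with $I'$ a copy of $I$ independent of $I_T$. Thus $I$ is self-decomposable, as noted
in \cite{BeLM}, and it is not constant because $\P^0\ne\P^1$. A non-degenerate self-decomposable law on $[0,\infty)$
has a density that is continuous except possibly at the left end of its support
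\citep[Corollary 24.8 and Theorem 28.4]{Sato}.

Given $y_0>\ell$, split this density into a continuous part with compact support and a part that vanishes near $y_0$.
Both contribute continuously to $H_{\rho-1}$ and $\Hb_{\rho-1}$ at $y_0$. For the first part this holds because
$|t|^{\rho-1}$ is locally integrable. For the second it follows by dominated convergence, as $\E_\Q I^\rho<\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{teo:up}]
(i) Suppose $\delta\le c$. Then $r=0$, $\int(q-1)\,d\nu_0<\infty$, and $\xi_t+\delta t$ is the sum of the jumps of $\xi$.
Hence $\xi_t-\xi_s\ge-c(t-s)$ for $s\le t$, and for $x\ge k$
\[
X^x_t\ge ke^{-ct}+\lambda\int_0^te^{-c(t-s)}ds=k .
\]
So \eqref{eq:sign} holds with $x^*=k$, and \eqref{eq:verify} proves optimality and \eqref{eq:value}.

If $\delta>c$, then $k>\ell$ and Theorem \ref{teo:general} applies, $f^-$ being bounded. For $s>0$, Mellin inversion of
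$t\mapsto(1-t)_+^s$ gives
\[
H_s(x)=\frac1{2\pi i}\int_{1-i\infty}^{1+i\infty}\frac{\Gamma(z)\Gamma(s+1)}{\Gamma(z+s+1)}\,x^{z+s}\,\E_\Q I^{-z}\,dz .
\]
The integral and the expectation can be interchanged because the quotient of gamma functions is $O(|z|^{-s-1})$
and $\E_\Q I^{-1}<\infty$. Inserting this and \eqref{eq:mellin} in \eqref{eq:F} yields \eqref{eq:barnes}.

(ii) Formula \eqref{eq:risk0} follows from \eqref{eq:value} and \eqref{eq:green0}, integrating by parts.

Let $\delta>c$ and $x>\ell$. By Theorem \ref{teo:general}(i), $W_x=\varphi(x)m-G_\lambda(x,\cdot)$ is a non-negative
measure on $[x,\infty)$. The stated expression for $u(x)$ follows from \eqref{eq:root} and \eqref{eq:value}.
Since $H_\rho(y)\le y^\rho$, the transform $M(z)=\int y^{-z}W_x(dy)$ is finite for $z>\rho$.

To compute it, choose $h\in C^2[0,\infty)$ with $h(y)=y^{-z}$ for $y\ge x/2$, and put
\[
\A h(y)=\lambda(1+y)h'(y)+\frac{r^2}2y^2h''(y)+\int\big(h(qy)-h(y)-(q-1)yh'(y)\big)\,d\nu_0 .
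\]
As $q\ge1$, for $y\ge x$ we have
\[
(\A-\lambda)h(y)=D(z)\,y^{-z}-\lambda z\,y^{-z-1}.
\]
The functions $h$ and $\A h$ are bounded and $m$-integrable, and It\^o's formula gives
$P_th-h=\int_0^tP_s\A h\,ds$. Taking Laplace transforms, $R_\lambda(\A-\lambda)h(x)=-h(x)$. Integrating instead against $m$,
and using Lemma \ref{lem:invariant}, $\int(\A-\lambda)h\,dm=0$. Therefore
\[
D(z)M(z)-\lambda z\,M(z+1)=x^{-z}.
\]
After $n$ iterations we obtain the first $n$ terms of \eqref{eq:series} and the non-negative remainder
\[
M(z+n)\prod_{j=0}^{n-1}\frac{\lambda(z+j)}{D(z+j)}\ \le\ M(z)\prod_{j=0}^{n-1}\frac{\lambda(z+j)}{x\,D(z+j)} .
\]
The factors on the right converge to $\ell/x<1$, so the remainder tends to zero.

(iii) Define
\[
N(B)=\E^0\int_0^{\tau_A}e^{-\lambda t}\ind{B}(X^0_t)\,dt,\qquad
\beta=\E^0\big(e^{-\lambda\tau_A}\varphi(X^0_{\tau_A})\big).
\]
The strong Markov property at $\tau_A$ and Theorem \ref{teo:general}(i) give
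\[
G_\lambda(0,\cdot)=N+\beta m\ \text{ on }[0,A),\qquad G_\lambda(0,\cdot)\le\beta m\ \text{ on }[A,\infty).
\]
In particular $\beta<\infty$. By Lemma \ref{lem:zero}, the measure $G_\lambda(0,\cdot)-\beta m$ has the density
\[
\frac{\rho\,\Hb_{\rho-1}(y)}{\lambda\Hb_\rho(0)}-\beta\rho\,H_{\rho-1}(y),
\]
which is continuous at $A$. It is non-negative to the left of $A$ and non-positive to the right, so it vanishes at $A$.
This determines $\beta$, because $H_{\rho-1}(A)>0$, and gives
\[
N(dy)=\frac{\rho}{\lambda\Hb_\rho(0)}\big(\Hb_{\rho-1}(y)-\omega H_{\rho-1}(y)\big)\,dy,\qquad 0<y<A .
\]
By \eqref{eq:reduction}, the false alarm probability is $1-\lambda N([0,A))$ and the mean delay is $\int y\,N(dy)$.
These are the two formulas.

Finally, the left-hand side of \eqref{eq:threshold} at $x=A$ is the barycentre of $m$ on $(\ell,A)$, a number $k'>\ell$.
By (i), $\tau_A$ is optimal in \eqref{eq:risk} for the cost $\lambda/k'$. A rule with no larger false alarm probability
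and a smaller mean delay would contradict this.
\end{proof}

The last proof starts from the decomposition of $\log X_t$ into $\xi_t$ and a convergent term, which is the usual basis of
asymptotic formulas for the delay \citep{TV}. Here it is used exactly.

\begin{proof}[Proof of Theorem \ref{teo:down}]
Since $\E^1e^{-\xi_t}=e^{-\lambda t}$, we have $\E^1J=1$, and \eqref{eq:mellin} gives $\E^1J^{-1}=\mu/\lambda$.
So $v$ is well defined and $0<v''\le1/\lambda$.

Under $\P^1$, the variable $J^{(t)}=\lambda\int_t^\infty e^{-(\xi_s-\xi_t)}ds$ is a copy of $J$ independent of $\F_t$, and
\[
X_t^y+J^{(t)}=e^{\xi_t}(y+J).
\]
Taking logarithms and expectations, $\E^1v'(X_t^y)=v'(y)+t$. As $\partial_yX^y_t=e^{\lambda t}Z_t$,
\[
e^{-\lambda t}\,\E^0\big(v(X_t^x)-v(X_t^0)\big)=\int_0^x\E^1v'(X_t^y)\,dy=v(x)+xt .
\]
All the terms are integrable, because $\psi(2)<\infty$. Since $e^{-\lambda s}\E^0(X_s^x-X_s^0)=x$, the quantity
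\[
F(t)=e^{-\lambda t}\,\E^0v(X^x_t)-v(x)-\E^0\int_0^te^{-\lambda s}X^x_s\,ds
\]
does not depend on $x$. The Markov property then gives $F(t+s)=F(t)+e^{-\lambda t}F(s)$. Exchanging $s$ and $t$ shows that
$F(t)$ is a constant multiple of $1-e^{-\lambda t}$.

To find the constant, take $x=0$ and let $t\downarrow0$. We have $\E^0X_t^0=e^{\lambda t}-1$, $\E^0(X^0_t)^2=O(t^2)$ and
$|v(y)-v'(0)y|\le y^2/(2\lambda)$. Hence $F(t)=v'(0)(1-e^{-\lambda t})$.

The left-hand side of \eqref{eq:down} equals $\mu\big[(1+x)v'(x)-v(x)-v'(0)\big]$. It vanishes at $0$, and its derivative
$(1+x)\E^1(x+J)^{-1}$ is at least $1$ by Jensen's inequality. So $x^*$ exists and is unique. Put
\[
w(x)=(1+x)v'(x^*)-v(x)-v'(0)-1/c .
\]
This function is concave, with $w(x^*)=w'(x^*)=0$, so $w\le0$. The formula for $F$, the identity
$e^{-\lambda t}\E^0(1+X^x_t)=1+x$ and the Markov property show that
\[
e^{-\lambda t}w(X_t)+\int_0^te^{-\lambda s}(X_s-k)\,ds
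\]
is a $\P^0$-martingale. Stop it at $\tau\wedge n$ and let $n\to\infty$. Since $w\le0$, this gives $u\ge w$.

If $x\le x^*$, the process has no positive jumps and so stays in $[0,x^*]$ up to $\tau_{x^*}$, when it equals $x^*$.
By bounded convergence $\tau_{x^*}$ has cost $w(x)$, so it is optimal and $u(x)=w(x)$. Finally, $u\le0$, and $u$ is
non-decreasing because $X^x_t$ increases with $x$. Hence $u=0$ on $[x^*,\infty)$, where it is optimal to stop at once.
\end{proof}

\section{Applications: disorder problems, Ornstein-Uhlenbeck processes and integral options}\label{sec:appl}

\begin{example}[Brownian motion and Poisson process]
We observe a standard Brownian motion that acquires the drift $r$, and an independent Poisson process whose intensity
moves at the same moment from $\lambda_0>0$ to $\lambda_1=q\lambda_0>0$. This is the simplest mixed model of \cite{DPS}.
Every such change is monotone, and
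\[
\psi(s)=\frac{r^2}2s(s-1)+\lambda_0(q^s-1)-s(\lambda_1-\lambda_0).
\]
For $q\le1$ the threshold solves \eqref{eq:down}. For $q\ge1$ and $\delta>c$ it solves \eqref{eq:threshold}, with
$\psi(-\rho)=\lambda(1+\rho)$ and
\[
I=\lambda\int_0^\infty q^{N_t}\exp\Big(rB_t-\big(\lambda_1-\lambda_0-\lambda+r^2(\rho+\tfrac12)\big)t\Big)\,dt .
\]
Here $B$ is a standard Brownian motion and $N$ is an independent Poisson process of intensity $\lambda_0q^{-\rho}$.
The two classical cases serve as a check.

If $q=1$, then $\rho=2\lambda/r^2$, and $\rho/I$ has the gamma law with parameter $\rho+1$ \citep{Duf}. It follows that
$H_\rho(y)=y^\rho e^{-\rho/y}$, and \eqref{eq:threshold} becomes
\[
\frac{2c}{r^2}\int_0^x(1+y)\,y^{\rho-1}e^{-\rho/y}\,dy=x^\rho e^{-\rho/x}.
\]
This is Shiryaev's equation, written for the odds.

If $r=0$ and $\delta=\lambda_1-\lambda_0-\lambda>c$, then $X-\ell$ decays at rate $\delta$ between jumps, and a jump from
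$[\ell,\infty)$ lands in $[q\ell,\infty)$. For $\ell<y<q\ell$ and small $t$, Lemma \ref{lem:invariant} therefore reads
\[
e^{\lambda t}H_\rho(y)=e^{-\lambda_0t}H_\rho\big(\ell+(y-\ell)e^{\delta t}\big).
\]
So $H_\rho(y)$ is proportional to $(y-\ell)^{(\lambda+\lambda_0)/\delta}$ on $[\ell,q\ell]$, and
\[
x^*=\frac{\lambda(\lambda_1-c)}{c(\lambda+\lambda_0)}
\]
whenever this number is at most $q\ell$. This agrees with the explicit subcase in \cite{PS02}.
For all smaller values of $c$ the threshold is given by \eqref{eq:barnes}.
\end{example}

\begin{example}[Gamma process]
Let $\nu_i(dy)=\sigma y^{-1}e^{-\beta_iy}dy$ on $(0,\infty)$, without drift, so that the scale of a gamma process changes.
Then $q(y)=e^{(\beta_0-\beta_1)y}$ and
\[
\psi(s)=\sigma s\log\frac{\beta_1}{\beta_0}-\sigma\log\Big(1-s\,\frac{\beta_0-\beta_1}{\beta_0}\Big).
\]
Theorem \ref{teo:up} applies if $\beta_1<\beta_0$, and Theorem \ref{teo:down} if $\beta_1>\beta_0$.
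In the same way, the two theorems cover every exponential tilting of a real L\'evy process whose jumps have one sign.
\end{example}

\begin{example}[L\'evy-driven Ornstein-Uhlenbeck process]
Let $dX_t=-\gamma X_{t}\,dt+dL_t$, where $\gamma>0$ and $L$ is integrable and has no negative jumps. Then
$\rho=\alpha/\gamma$, $\Q=\P$, and $I$ has the stationary law of $X$. If $L$ has infinite variation, then $\ell=-\infty$.
By Corollary \ref{cor:call}, the threshold for the reward $(x-K)^+$ is in that case, for every $K$, the solution of
\[
(\alpha+\gamma)\,x-\gamma\,\frac{\E(x-I)_+^{\alpha/\gamma+1}}{\E(x-I)_+^{\alpha/\gamma}}=\E L_1+\alpha K .
\]

In the example of \cite{CM}, $\alpha=\gamma=1$, $K=0$, and $L$ is a standard Brownian motion plus a compound Poisson
process with unit rate and standard exponential jumps. Then $I$ is the sum of a centred normal variable of variance
$1/2$ and an independent standard exponential variable. With $\Phi$ the standard normal distribution function, the
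equation is
\[
\Big(x^2-x-\frac32\Big)\Phi(\sqrt2\,x)+\frac{(x+1)e^{-x^2}}{2\sqrt\pi}
+(2x+1)\,e^{1/4-x}\,\Phi\Big(\sqrt2\,x-\frac1{\sqrt2}\Big)=0 .
\]
Its root is $x^*\approx1.1442$, the value they found by numerical Fourier inversion. Without jumps the equation is
$(2x^2-1)\Phi(\sqrt2\,x)+xe^{-x^2}/\sqrt\pi=0$, which gives the threshold $0.5939$ of \cite{Taylor}.
\end{example}

\begin{example}[Integral option]
Let $\log S$ be a L\'evy process of infinite variation without positive jumps, and suppose that $e^{-r_0t}S_t$ is a
martingale, where $r_0\ge0$. The integral option was introduced by \cite{KM} for geometric Brownian motion, and studied
by \cite{Ga08} with exponential jumps. Its price is
\[
\sup_\tau\E\,e^{-(r_0+\alpha)\tau}\Big(x+\int_0^\tau S_t\,dt\Big),\qquad x\ge0 .
\]
Under the measure with density process $e^{-r_0t}S_t$, this is problem \eqref{eq:reward} with $g(x)=x$, $\xi=-\log S$ and
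$L_t=t$. Here $a=-r_0$, $b=1$ and $\ell=0$. By Corollary \ref{cor:call}, it is optimal to exercise when
$(x+\int_0^tS_s\,ds)/S_t$ first reaches or exceeds the solution of \eqref{eq:threshold} with $k=1/(\alpha+r_0)$.
\end{example}

\begin{remarks}
(i) Theorem \ref{teo:up} also holds when $(\tau-\theta)^+$ is replaced by the exponential delay
$(e^{\beta(\tau-\theta)^+}-1)/\beta$, with $\beta>0$. One adds $\beta t$ to $\xi_t$ in \eqref{eq:odds}, which replaces $D(z)$ by
$D(z)-\beta z$ and $\delta$ by $\delta-\beta$, and adds $\beta yh'(y)$ to $\A h(y)$. The proof is otherwise the same.
(ii) If $q-1$ takes both signs, the odds jump in both directions. Neither Lemma \ref{lem:green} nor the absence of
overshoot is then available, and we make no claim about the threshold.
\end{remarks}

\end{document}
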